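# Deadline-Constrained Relaying: The Worst-Case Cost of Causal Channel State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A message must cross a slotted phase-fading network with $N$ half-duplex relays by a deadline. The link SNRs form an arbitrary sequence. Suppose that sum energy $E$ would suffice for $B$ nats under full channel state information (CSI). We find the fraction of $B$ that can be guaranteed by a policy that knows $B$ and $E$, has only causal CSI, and may spend $cE$. It is $1-e^{-c/(N+1)}$ if the full-CSI benchmark is decode-and-forward with mutual-information accumulation (MIA), and $(1-e^{-c})/(N+1)$ if the benchmark may use any code. Both fractions are attained, for all message sizes and deadlines, by MIA with water levels that decay exponentially in the energy spent. For large messages and long deadlines, they are asymptotically optimal among all codes whose relays change mode only at slot boundaries. This holds on every undirected topology in which each relay lies on a simple source-destination path. Delivering the entire message costs a worst-case energy factor $(N+1)\log B+O(\log\log B)$ over full-CSI MIA, whereas fixed water levels cost $\Omega(B/\log B)$.**

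## I. Introduction

A source S has $K$ slots in which to get a message to a destination D, and half-duplex relays may help. For one relay, Ho, Tan and Sun [1] found the minimum sum energy of decode-and-forward with MIA when all SNRs are known in advance. Their solution is a generalized water-filling governed by two Lagrange multipliers. For causal CSI they proposed to freeze the multipliers, and tested this heuristic by simulation. Two questions remain. How close can a causal policy come to their optimum? How much could other codes gain?

We answer both in the worst case over SNR sequences. We keep the phase fading and slot-boundary switching of [1], and allow any undirected topology with $N$ relays, each on a simple S–D path. Let $M=N+1$. A benchmark with full CSI delivers $B$ nats with energy $E$. A causal policy knows $B$ and $E$ and may spend $cE$. The contributions are as follows.

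(i) We give causal policies that deliver the fraction $1-e^{-c/M}$ of $B$ against the MIA benchmark, and $(1-e^{-c})/M$ against a benchmark that uses any code.

(ii) For sufficiently long deadlines, we prove that no causal policy improves either guarantee by more than $O(\log B)$ nats, whatever code it uses. At equal message size, the worst-case energy penalty relative to full-CSI MIA is $M\log B+O(\log\log B)$.

(iii) With full CSI, other codes deliver at most $M$ times as much as MIA at equal energy, and this factor is asymptotically tight.

(iv) For large messages and long deadlines, the best fraction guaranteed by fixed multipliers against the MIA benchmark is $c/(c+M)$. With one relay, guaranteeing 99% of the message then takes $198E$, while the optimal policy takes about $9.2E$.

*Literature Survey:* For known fading statistics, causal scheduling with a deadline is treated for a single link in [2], [3], and for one relay by dynamic programming in [4]. The closest worst-case study is [5], which maximizes the throughput of a single link, with ratios that depend on the range of the gains. MIA with many relays is optimized in [6]. For static networks, [7] compares decode-and-forward with arbitrary codes in wideband multicasting, and [8] finds the fraction of approximate capacity guaranteed by the best route. Here the SNRs vary arbitrarily, the CSI is causal, and the guarantees do not depend on the SNR range.

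Two of our tools come from online algorithms. The exponential price is that of budgeted allocation [9], [10]. The adversary who makes improving offers, and may stop at any time, is that of one-way trading [11]. For $N=0$, our argument is essentially an adaptation of these. The new elements concern the network: using the policy's own decoding sets as a cut, and a half-duplex construction that makes the resulting bound tight for all codes on every such topology.

## II. System Model

The nodes form a connected undirected graph. Throughout, each of the $N\ge0$ relays lies on a simple S–D path. The $M$ nodes other than S are called *receivers*. Link $i\to j$ has SNR $\gamma_k^{ij}\ge0$ in slot $k$, which is zero unless $i$ and $j$ are adjacent. We write $\boldsymbol\gamma$ for the whole SNR sequence. Logarithms are natural, and $I(x)=\log(1+x)$.

### A. Coding Schemes

A slot has $n$ channel uses. In each of them, a listening node $j$ observes
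$$y^j=\sum_i\sqrt{\gamma_k^{ij}}\,e^{\mathrm i\theta^{ij}}x^i+v^j,$$
where the noise $v^j$ is i.i.d. $\mathcal{CN}(0,1)$. The phases are uniform, independent across links and channel uses, and known only at the receiving node.

A *schedule* specifies, for each slot $k$, a set $L_k$ of listening nodes and a power vector $\mathbf p_k\ge\mathbf 0$ that vanishes on $L_k$. Its energy is $\sum_k|\mathbf p_k|$, where $|\cdot|$ sums the entries.

The schedule *supports* $B$ if, for every $B'<B$, codes obeying these modes and average powers convey $nB'$ nats to D with error probability vanishing as $n\to\infty$. A relay may send any function of its earlier observations. Thus message splitting, amplify-and-forward and compress-and-forward are all included.

### B. Relaying with MIA

For a node set $A$ and $j\notin A$, let
$$I_k^j(\mathbf p;A)=I\Big(\sum_{i\in A}\gamma_k^{ij}p^i\Big).$$
An *MIA schedule* for $B$ nats has decoding sets $\{\mathsf S\}=A_0\subseteq A_1\subseteq\dots\subseteq A_K$. In slot $k$, only nodes of $A_{k-1}$ transmit, and the others listen. Node $j$ may enter at the end of slot $t$ only if
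$$\sum_{k\le t}I_k^j(\mathbf p_k;A_{k-1})\ge B. \tag{1}$$
The schedule *delivers* $B$ if $\mathsf D\in A_K$. It then supports $B$, by independent Gaussian codebooks and joint decoding as in [1]. On the triangle, this is the two-phase protocol of [1], with direct transmission as a special case.

## III. Optimal Tradeoff with Causal CSI

Section III-A poses the problem. Sections III-B and III-C give the policies and the matching converse, and Section III-D treats full CSI. Proofs that do not follow their statements are in the Appendix.

### A. Optimization Problem

Given $K$ and $B,E>0$, define two classes of SNR sequences:

- $\Gamma^{\rm MIA}(B,E)$: some MIA schedule of energy at most $E$ delivers $B$.
- $\Gamma^{\rm all}(B,E)$: some schedule of energy at most $E$ supports $B$.

On the triangle, the first class consists of the sequences for which the optimum of [1] is at most $E$.

A *causal policy* chooses $L_k$ and $\mathbf p_k$ as functions of $K,B,E$ and the SNRs of slots $1,\dots,k$. It *guarantees* $(b,c)$ on a class if, for every sequence in the class, its schedule supports $b$ and has energy at most $cE$. We seek the largest $b$ for each $c>0$.

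### B. Water-Filling with a Decaying Level

The guarantees appear in Theorem 1, which rests on two lemmas. The first is the usual cut-set bound [12], applied to the network unfolded in time.

*Lemma 1:* Let $A_0\subseteq\dots\subseteq A_K$ be any node sets with $\mathsf S\in A_0$ and $\mathsf D\notin A_K$. If a schedule supports $B$, then
$$B\le\sum_{k=1}^K\ \sum_{j\in L_k\setminus A_k}I_k^j(\mathbf p_k;A_{k-1}). \tag{2}$$

We now describe the policy. Fix a message size $b$, a slack $a>0$, and a partition of the receivers into groups. Let
$$\Psi(z)=a\,(e^{z/E}-1),\qquad\text{so that}\qquad E\Psi'(z)-\Psi(z)=a. \tag{3}$$
Let $w_k^j$ be the information accumulated by receiver $j$ through slot $k$, truncated at $b$. The decoding set is $A_k=\{\mathsf S\}\cup\{j:w_k^j=b\}$.

Each group $g$ keeps its own energy counter, starting at $z_0=0$. In slot $k$, it requests a power vector $\mathbf q_k\ge\mathbf 0$, supported on $A_{k-1}$, that maximizes the concave function
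$$\sum_{j\in g\setminus A_{k-1}}\min\big\{I_k^j(\mathbf q;A_{k-1}),\,b-w_{k-1}^j\big\}-\Psi(z_{k-1}+|\mathbf q|). \tag{4}$$
A maximizer exists because the sum is bounded and $\Psi$ is unbounded. The group then sets $z_k=z_{k-1}+|\mathbf q_k|$. The transmitted power vector is the sum of all requests. The policy is causal and does not use $K$.

*Lemma 2:* For every SNR sequence, group $g$ and slot $t$,
$$z_t\le E\log(1+|g|b/a). \tag{5}$$
Moreover, any power vectors $\mathbf p_1^\star,\dots,\mathbf p_t^\star$ of total energy at most $E$ satisfy
$$\sum_{k\le t}\ \sum_{j\in g\setminus A_k}I_k^j(\mathbf p_k^\star;A_{k-1})\le a+\sum_{j\in g}w_t^j. \tag{6}$$

*Theorem 1:* For all $K,B,E$ and $c>0$, causal MIA policies guarantee $(b,c)$ with
$$b=(1-e^{-c/M})B\quad\text{on }\Gamma^{\rm MIA}(B,E), \tag{7a}$$
$$b=\frac{1-e^{-c}}{M}\,B\quad\text{on }\Gamma^{\rm all}(B,E). \tag{7b}$$
Their energy is at most $cE$ on every sequence, whether or not it belongs to the class.

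*Proof:* For (7a), let each receiver be its own group and take $a=B-b$. By (5), each group spends at most $E\log(B/a)=cE/M$.

Let a benchmark MIA schedule have powers $\mathbf p_k^\star$ and decoding sets $A_k^\star$. We show by induction that $A_t^\star\subseteq A_t$. Suppose this holds before slot $t$, and that $j$ enters $A_t^\star$ while $j\notin A_t$. Then (1) and (6) give
$$B\le\sum_{k\le t}I_k^j(\mathbf p_k^\star;A_{k-1})\le a+w_t^j<a+b=B,$$
a contradiction. Hence $\mathsf D\in A_K$.

For (7b), put all receivers in one group and take $a=B-Mb$. By (5), the energy is at most $E\log(B/a)=cE$. Suppose $\mathsf D\notin A_K$. Apply Lemma 1 to the benchmark's schedule, using the *policy's* decoding sets as the cut. With (6), this gives
$$B\le a+\sum_jw_K^j<a+Mb=B,$$
again a contradiction. ∎

*Remark 1 (Water-filling structure):* Consider the second policy on the triangle, in a slot that ends with neither receiver having decoded. If the power $q$ is positive, it solves
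$$1=\frac{\lambda\gamma_k^{\sf SR}}{1+\gamma_k^{\sf SR}q}+\frac{\lambda\gamma_k^{\sf SD}}{1+\gamma_k^{\sf SD}q},\qquad \lambda=\frac Ea\,e^{-z_k/E}.$$
This is the rule of [1, eq. (16)], with both multipliers equal and decaying in the energy spent. In the first policy, each receiver requests ordinary water-filling from its strongest decoded neighbor, at its own decaying level.

### C. Converse for Arbitrary Codes

For $0<\delta\le1/4$, define
$$\kappa=1+2\delta,\qquad \Delta=\log\Big(1+\frac{2M^2c}{\delta}\Big),\qquad K_0=M\big(\lceil B\rceil\lceil 2B/\delta\rceil+M+4\big). \tag{8}$$

*Theorem 2:* Let $K\ge K_0$ and $0<b\le B$. If a causal policy guarantees $(b,c)$, then
$$b\le(1-e^{-\kappa c/M})(B+1)+\Delta\quad\text{for the class }\Gamma^{\rm MIA}(B,E), \tag{9a}$$
$$b\le\frac{1-e^{-\kappa c}}{M}(B+1)+\Delta\quad\text{for the class }\Gamma^{\rm all}(B,E). \tag{9b}$$

For fixed $M$ and $c$ and large $B$, take $\delta=1/B$. Then (9) exceeds (7) by only $O(\log B)$, so both fractions in Theorem 1 are optimal. They depend on the topology only through the number of relays.

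The proof presents each receiver in turn with progressively better links. A policy that waits for a cheaper link risks that the benchmark has already used the present one. A policy that keeps up pays for information that the benchmark later obtains almost for free. For (9b), we add slots in which a relay must choose between forwarding a fragment and receiving the whole message. Either choice can be punished by the later SNRs.

We next keep the message size unchanged, as in [1]. For each class, take the infimum of those $c$ for which $(B,c)$ can be guaranteed, and then the supremum over $K$. Call the results $c^{\rm MIA}(B)$ and $c^{\rm all}(B)$. Rescaling the SNRs shows that they do not depend on $E$.

*Corollary 1:* For a fixed network, as $B\to\infty$,
$$c^{\rm MIA}(B)=M\log B+O(\log\log B),$$
$$\log c^{\rm all}(B)=(1-1/M)B+O(\log\log B).$$

*Remark 2 (Outage):* Let $\boldsymbol\gamma$ have any distribution, with arbitrary correlation across links and slots. By Theorem 1, the causal outage probability at $(b,cE)$ is at most the benchmark's outage probability at $(B,E)$. Thus $E$ can be read simply as the benchmark's energy budget.

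Knowing the distribution does not improve this guarantee in general. The proof of Theorem 2 uses a finite family of sequences that does not depend on the policy. Under the uniform distribution on this family, the benchmark is never in outage. If $(b,c)$ violates (9), every causal policy with budget $cE$ has positive outage probability.

### D. Gain of Other Codes with Full CSI

The same cut shows how far the full-CSI optimum of [1] can be improved by changing the code.

*Theorem 3:* For all $K,B,E$,
$$\Gamma^{\rm all}(B,E)\subseteq\Gamma^{\rm MIA}(B/M,E).$$
Conversely, let $c>0$ and $K\ge M(M+1)$, with $\Delta$ as in (8). On some sequence in $\Gamma^{\rm all}(B,E)$, no MIA schedule of energy at most $cE$ delivers $B/M+\Delta$.

For one relay, no code carries more than twice as much as the protocol of [1] at equal energy. For large messages, no constant increase in energy removes this worst-case factor of two.

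## IV. Policies with Fixed Multipliers

Consider a causal MIA policy in which each node enters the decoding set as soon as it has accumulated $b$ nats. We say that it has *fixed multipliers* if there are constants $\lambda_j\ge0$ with the following property. Whenever the only nonzero link, of SNR $\gamma$, leads from a decoded node to an undecoded node $j$, the power on that link is $[\lambda_j-1/\gamma]^+$. The power may be lower in a slot in which $j$ decodes, and it may be arbitrary in two slots fixed in advance.

The constants may depend on $K,B,E,b,c$. This models the heuristic of [1, Sec. IV], which freezes the multipliers in its water-filling rule and forces decoding in two preset slots.

*Theorem 4:* A fixed-multiplier policy guarantees $(b,c)$ on $\Gamma^{\rm MIA}(B,E)$ with $b=cB/(c+M)$. Conversely, let $K\ge K_0$ and $\Delta<b\le B$. Any fixed-multiplier policy that guarantees $(b,c)$ on this class satisfies
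$$c\ge\frac{e^{-\delta}}{\kappa}\cdot\frac{Mb}{B-b+\Delta}. \tag{10}$$

With $\delta=1/B$ and $B\to\infty$, (10) shows that $c/(c+M)$ is the best fraction for such policies. With $b=B$ and $\delta=1/4$, it gives $c=\Omega(B/\log B)$.

Table I compares the two rules. It concerns worst-case sequences, rather than the average energy under Rayleigh fading for which the heuristic was tuned.

**Table I.** Worst-case energy factor relative to full-CSI MIA, for large messages and long deadlines.

| Message delivered | Best fixed multipliers | Best causal policy |
|---|---|---|
| $(1-\varepsilon)B$, with $\varepsilon$ fixed | $M(1-\varepsilon)/\varepsilon$ | $M\log(1/\varepsilon)$ |
| $B$ | $\Omega(B/\log B)$ | $(1+o(1))M\log B$ |

## V. Conclusion

We have determined, for large messages and long deadlines, the worst-case tradeoff between energy and message size under causal CSI. Decode-and-forward with MIA attains it against both benchmarks, once the water level decays with the energy spent. The converses use SNR sequences of unbounded dynamic range, and (9b) relies on switching at slot boundaries. We have not determined the tradeoffs for a bounded SNR range, or the analogue of (9b) for relays that switch within a slot.

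## Appendix

### A. Proof of Lemma 1

Let $W$ be the message and $\Theta$ the collection of all phases. Let $V_k$ collect the slot-$k$ outputs of the nodes in $L_k\setminus A_k$. Since D is never in $A_k$, Fano's inequality gives, for $B'<B$,
$$nB'\le\sum_k\big[h(V_k\mid V_1^{k-1},\Theta)-h(V_k\mid V_1^{k-1},\Theta,W)\big]+o(n).$$
Conditioning further on the slot-$k$ inputs shows that the second entropy is at least that of the noise.

A node outside $A_{k-1}$ was outside all earlier sets. Its slot-$k$ input is therefore a function of $(V_1^{k-1},\Theta)$, and its contribution can be subtracted from $V_k$ in the first entropy. The slot-$k$ inputs are independent of the slot-$k$ phases, so cross terms vanish. Each remaining sample at node $j$ thus has second moment
$$1+\sum_{i\in A_{k-1}}\gamma_k^{ij}\,\mathbb E|x^i|^2.$$
Subadditivity of entropy, the Gaussian maximum-entropy bound and concavity of $I$ bound the $k$th bracket by $n$ times the $k$th term of (2). Let $n\to\infty$ and then $B'\uparrow B$. ∎

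### B. Proof of Lemma 2

Let $U(\mathbf q)$ denote the sum in (4), and put $u_k=U(\mathbf q_k)$. The transmitted powers dominate the request, so
$$\sum_{k\le t}u_k\le\sum_{j\in g}w_t^j\le|g|b. \tag{11}$$
Comparing $\mathbf q_k$ with $\mathbf 0$ gives $u_k\ge\Psi(z_k)-\Psi(z_{k-1})$. Hence $\Psi(z_t)\le|g|b$, which is (5).

For (6), we may set the entries of $\mathbf p_k^\star$ outside $A_{k-1}$ to zero. Write
$$F_k=\sum_{j\in g\setminus A_k}I_k^j(\mathbf p_k^\star;A_{k-1}),\qquad \mathbf q(s)=(1-s)\mathbf q_k+s\mathbf p_k^\star.$$
For $j\in g\setminus A_k$, the cap in (4) is strictly inactive at $\mathbf q_k$, and hence at $\mathbf q(s)$ for small $s>0$. The other terms of $U$ are concave and nonnegative. Concavity therefore gives
$$U(\mathbf q(s))\ge(1-s)u_k+sF_k$$
for small $s>0$. By optimality of $\mathbf q_k$,
$$s(F_k-u_k)\le\Psi\big(z_k+s(|\mathbf p_k^\star|-|\mathbf q_k|)\big)-\Psi(z_k).$$
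Divide by $s$ and let $s\downarrow0$. For $k\le t$, convexity of $\Psi$ then gives
$$F_k-u_k\le\Psi'(z_k)\big(|\mathbf p_k^\star|-|\mathbf q_k|\big)\le\Psi'(z_t)|\mathbf p_k^\star|-\Psi(z_k)+\Psi(z_{k-1}).$$
Summing over $k\le t$ yields
$$\sum_{k\le t}(F_k-u_k)\le E\Psi'(z_t)-\Psi(z_t).$$
Now (3) and (11) give (6). ∎

### C. Proof of Theorem 2

*1) Ordering the nodes:* We use the $st$-numbering theorem [13]. For any edge $st$ of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last, so that every other vertex has both an earlier and a later neighbor.

If $N\ge1$, our graph is 2-connected once the edge SD is included, since every relay lies on a cycle through that edge. We can thus number the nodes $\mathsf S=0,1,\dots,M=\mathsf D$ so that, in the original graph, every receiver $j$ has a neighbor $j^-<j$ and every relay has a neighbor $j^+>j$. For $N=0$ this is immediate. The *route from $j$* is the path $j\to j^+\to\dots\to\mathsf D$, which is empty for $j=M$.

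*2) Building blocks:* All SNRs not mentioned are zero, and sequences are padded to length $K$ with all-zero slots. Put
$$\eta=\frac{\delta}{2M^2},\qquad H=\lceil2B/\delta\rceil,\qquad m=\lceil B\rceil.$$

A *burst of size* $y\ge0$ on a link is one slot with SNR $(e^y-1)/(\eta E)$. Power $\eta E$ yields exactly $y$ nats. Any power up to $cE$ yields at most
$$\log\big(1+(c/\eta)(e^y-1)\big)<y+\Delta. \tag{12}$$
To *open a route* is to append bursts of size $B$ on its links, in order.

An *offer of size* $x\in(0,B]$ on a link consists of $H$ slots, each with SNR
$$\gamma(x)=\frac{H(e^{x/H}-1)}{(1-\delta)E}\le\frac{(1+\delta/2)\,x}{(1-\delta)E}\le\frac{\kappa x}{E}. \tag{13}$$
Energy $(1-\delta)E$, spread evenly, yields exactly $x$ nats. Since $I(u)\le u$, energy $q$ yields at most $\kappa xq/E$ nats.

Every benchmark schedule below uses at most one offer and at most $M(M+1)\le2M^2$ bursts. Its energy is therefore at most $E$. Every sequence has at most $K_0$ slots before padding.

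*3) The main sequence:* Let $\beta=b-\Delta$. We may assume $\beta>0$, since otherwise (9) is trivial. For (9b), assume for now that $M\beta<B$; step 6 shows that this is necessary. For $1\le j\le M$ and $0\le l\le m$, set
$$x_{j,l}=x_{j,0}+\frac{l\beta}{m},\qquad x_{j,0}=\begin{cases}B-\beta&\text{for (9a)},\\ B-(M-j+1)\beta&\text{for (9b)}.\end{cases}$$

The main sequence has stages $j=1,\dots,M$. Stage $j$ consists of offers of sizes $x_{j,1},\dots,x_{j,m}$, followed by a burst of size $B$, all on the link $j^-\to j$. The bursts alone let every node decode in turn. So the sequence belongs to both classes, and the policy spends at most $cE$ on it.

Let $v_{j,l}$ be the sum of $I(\gamma_k^{j^-j}p_k^{j^-})$ over the first $l$ offers of stage $j$, under the policy's powers. We claim that
$$v_{j,l}\ge l\beta/m\qquad\text{for all }j,l. \tag{14}$$

Suppose (14) fails for some $j$ and $l\ge1$. Cut the main sequence after that offer, and append a burst of size $\beta-l\beta/m$ on $j^-\to j$. By causality, the policy's earlier choices are unchanged. Two facts hold at this point.

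- The benchmark can give the whole message to nodes $0,\dots,j-1$. Using the last offer and the new burst, it can also give $x_{j,m}$ nats to node $j$.
- If the sequence is completed within the class, the policy's power in the new burst is at most $cE$. By (12), its total on $j^-\to j$ so far is then less than $\beta+\Delta=b$.

Steps 4 and 5 complete the sequence so as to obtain a contradiction.

*4) Completion for (9a):* Here $x_{j,m}=B$. Open the route from $j$ and stop. The sequence belongs to $\Gamma^{\rm MIA}(B,E)$. The only nonzero link leaving $\{0,\dots,j-1\}$ is $j^-\to j$. By Lemma 1, the policy's schedule does not support $b$, a contradiction.

*5) Completion for (9b):* We proceed in rounds $i=j,j+1,\dots$. Round $i$ begins with an *initial burst* on $i^-\to i$. For $i=j$, this is the burst already appended. For $i>j$, it has size $\beta$.

If $i=M$, the sequence stops there. Otherwise there follows a *conflict slot*, with simultaneous bursts of size $B$ on $i^-\to i$ and $i\to i^+$. The continuation depends on the policy's mode for node $i$ in that slot.

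(a) If $i$ does not listen, open the route from $i$ and stop.

(b) If $i$ listens, open the route from $i^+$, append a burst of size $B$ on $i^-\to i$, and begin round $i+1$.

Let $r$ be the last round.

*The sequence belongs to $\Gamma^{\rm all}(B,E)$.* The benchmark maintains the property that nodes $0,\dots,i-1$ know the whole message when round $i$ begins. In a round $i<r$, node $i$ decodes a new part of the message, of size $x_{j,m}$ if $i=j$ and $\beta$ otherwise. It transmits this part in the conflict slot, and the route from $i^+$ carries the part to D. The last burst of the round gives $i$ the whole message.

If $r<M$, node $r$ listens in its conflict slot, decodes the whole message, and sends it along its route. If $r=M$, the parts reaching D total $x_{j,m}+(M-j)\beta=B$.

*The policy fails.* Apply Lemma 1 with $A_k=\{0,\dots,\min(i,r-1)\}$ for the slots $k$ of round $i$. Use the set of round $j$ also for all earlier slots and for $A_0$.

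In a round $i<r$, the only nonzero link across the cut is $i\to i^+$ in the conflict slot. It contributes nothing, because the policy lets $i$ listen. In round $r$, only $r^-\to r$ crosses the cut. Its conflict slot, if there is one, contributes nothing, because $r$ does not listen.

What remains is the initial burst of round $r$, together with the offers of stage $j$ if $r=j$. Their total is less than $\beta+\Delta=b$. This contradiction completes the proof of (14).

*6) The case $M\beta\ge B$ in (9b):* Run the rounds of step 5 from $i=1$, with no offers and with all initial bursts of size $B/M$. The benchmark again delivers $B$. The same cut has value less than $B/M+\Delta\le b$. So this case cannot occur.

*7) Energy on the main sequence:* By (13), the energy spent in stage $j$ is at least
$$\frac E\kappa\sum_{l=1}^m\frac{v_{j,l}-v_{j,l-1}}{x_{j,l}}=\frac E\kappa\left[\frac{v_{j,m}}{x_{j,m}}+\sum_{l=1}^{m-1}v_{j,l}\Big(\frac1{x_{j,l}}-\frac1{x_{j,l+1}}\Big)\right].$$
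All coefficients on the right are positive. By (14), this is at least
$$\frac E\kappa\sum_{l=1}^m\frac{\beta/m}{x_{j,l}}\ge\frac E\kappa\int_{x_{j,0}}^{x_{j,m}}\frac{dx}{x+1},$$
where the last step uses $\beta/m\le1$.

For (9a), the $M$ intervals of integration all equal $[B-\beta,B]$. For (9b), they tile $[B-M\beta,B]$. Summing over the stages gives, respectively,
$$\kappa c\ge M\log\frac{B+1}{B+1-\beta},\qquad \kappa c\ge\log\frac{B+1}{B+1-M\beta}.$$
Rearranging proves (9). ∎

### D. Proof of Corollary 1

For $\rho\ge1$ and $u_k\ge0$, expanding the products shows that
$$\prod_k(1+\rho u_k)-1\ge\rho\Big(\prod_k(1+u_k)-1\Big).$$
Run a policy of Theorem 1 for $b$ nats, keep its decoding sets, and multiply the transmitted powers by $\rho=(e^B-1)/(e^b-1)$. A node that would have accumulated $b$ nats now accumulates at least $B$. The new policy is causal and guarantees $(B,\rho c)$.

For $\Gamma^{\rm MIA}$, take $b=B-1/\log B$. Then $\rho=1+O(1/\log B)$ and $c=M\log(B\log B)$, which gives the upper bound.

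For the lower bound, we may assume $c\le2M\log B$. Use (9a) with $b=B$ and $\delta=1/\log B$. Then $\Delta=O(\log\log B)$, and
$$c\ge\frac M\kappa\log\frac{B+1}{\Delta+1}=M\log B-O(\log\log\log B).$$

For $\Gamma^{\rm all}$, take $b=(B-1)/M$. Then $c=\log B$ and $\log\rho=(1-1/M)B+O(1)$, which gives the upper bound. For $M\ge2$, (9b) with $b=B$ and $\delta=1/4$ gives
$$\log(1+8M^2c)\ge B-(B+1)/M,$$
which is the lower bound. For $M=1$, it follows from $c^{\rm all}\ge c^{\rm MIA}$. ∎

### E. Proof of Theorem 3

Let powers $\mathbf p_k^\star$ of energy at most $E$ support $B$. Run MIA with message size $B/M$. Each node enters the decoding set as soon as possible, and from then on uses its entries of $\mathbf p_k^\star$. For every receiver $j$,
$$\sum_{k:\,j\notin A_k}I_k^j(\mathbf p_k^\star;A_{k-1})<B/M.$$
If $\mathsf D\notin A_K$, summing over $j$ contradicts Lemma 1. This proves the inclusion.

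For the converse, take the sequence of Appendix C, step 6, in which branch (b) is always chosen. It belongs to $\Gamma^{\rm all}(B,E)$ and has at most $M(M+1)$ slots. Consider an MIA schedule for $B/M+\Delta$ nats with energy at most $cE$.

We claim that nodes $i,\dots,M$ have accumulated nothing when round $i$ begins. This is true for $i=1$. If it holds for some $i<M$, then by (12) node $i$ cannot decode from its initial burst, so it is silent in the conflict slot. No higher node receives anything in that round, and the claim holds for $i+1$. Finally, D cannot decode from the single burst of round $M$. ∎

### F. Proof of Theorem 4

For achievability, use (4) with singleton groups, $a=B-b$, and the linear function $\Psi(z)=az/E$. This policy has fixed multipliers $\lambda_j=E/a$. Since $E\Psi'(z)-\Psi(z)\le a$, the proof of (6) is unchanged, and so is the delivery argument for (7a). The bound $\Psi(z_t)\le b$ gives total energy at most $MEb/(B-b)=cE$.

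For the converse, use the blocks of Appendix C. Insert all-zero slots at the two exceptional positions, so that nothing can be conveyed there. Let $\beta=b-\Delta$ and $x=B-\beta$.

Fix a receiver $j$. Give bursts of size $B$ on $i^-\to i$ for $i=1,\dots,j-1$. Follow them with an offer of size $x$ and a burst of size $\beta$ on $j^-\to j$, and open the route from $j$. This sequence belongs to $\Gamma^{\rm MIA}(B,E)$. If the policy sent nothing during the offer, then by (12) node $j$ would not decode, and neither would D. Hence, by (13),
$$\lambda_j>\frac1{\gamma(x)}\ge\frac{E}{\kappa x}\qquad\text{for every }j.$$

Now consider a second sequence. For $j=1,\dots,M$ in turn, give the link $j^-\to j$ a block of $H$ slots with SNR $e^\delta/\lambda_j$, followed by a burst of size $B$. The bursts place this sequence in $\Gamma^{\rm MIA}(B,E)$.

By induction, $j^-$ has decoded before block $j$ begins. Each slot of the block then supplies $\delta$ nats until $j$ decodes, which happens within the block because $\delta H\ge b$. Since $I(u)\le u$, these $b$ nats cost at least $b\lambda_je^{-\delta}$. Summing over $j$ gives
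$$cE\ge\frac{Mb\,e^{-\delta}E}{\kappa x},$$
which is (10). ∎
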